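\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\So}{S^{\circ}}
\newcommand{\bad}{\Theta_{\mathrm{bad}}}

\title{Stable abstractions of linear dynamic networks\\ and the redundancy of indirect observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unmeasured node can be removed from a dynamic network by observing it indirectly. This requires inverting part of the dynamics, so the resulting abstraction may be unstable or non-proper. We determine when a target module can be kept structurally invariant in a stable and proper abstraction, for networks with stable subnetworks and independently parameterized modules of numerator order at least one. The answer depends on an integer $\kappa$, the least number of node deletions that makes a disjoint-path condition fail. If no delays are prescribed and $1\le\kappa<\infty$, the parameters that admit no such abstraction form a set of codimension exactly $\kappa-1$. One therefore exists for almost all parameters if and only if $\kappa\ge2$, and for all parameters only if immersion already suffices. In the same setting, the least achievable noise gain has finite mean under every bounded, compactly supported parameter density if and only if $\kappa\ge3$. Prescribed delays add one minimum-delay condition to the criterion for generic existence.
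\end{abstract}

\section{Introduction}
Data-driven modelling of an interconnected system is often aimed at one component, while only some of the signals in the system are measured. In a dynamic network this leads to the search for an \emph{abstraction}: a representation in the measured nodes alone, in which the target module $G_{ji}$ appears unchanged. The choice of measured nodes has been approached along several lines.
\begin{itemize}
\item \citet{Dankers} eliminate unmeasured nodes by substitution, called \emph{immersion}. The target is invariant if measured nodes block all paths parallel to it and all loops through its output. This condition also underlies the local direct method of \citet{Ramaswamy}. Selection of measurements at minimum cost is studied by \citet{Jahandari}.
\item \citet{Linder} reconstruct an unmeasured signal from signals downstream of it. \citet{Weerts} combine such \emph{indirect observations} with immersion and give sufficient conditions for invariance. Their algorithm uses a left inverse of a transfer matrix. They therefore admit non-proper modules, and they guarantee properness only when no indirect observation is used.
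\item \citet{Hendrickx} and \citet{Shi} express identifiability through disjoint paths and disconnecting sets, which may be measured indirectly. These are rank conditions over the field of rational functions, and they do not locate the poles of the inverses involved.
\end{itemize}

We ask when indirect observations can be used without leaving the class of stable and proper networks, and how much they then amplify the noise. Stability of an inverse depends on zeros, which the topology does not specify. Nevertheless one graph invariant, the \emph{redundancy} $\kappa$ of the measured set, answers both questions. For the model sets of Section~\ref{sec:setup}, without prescribed delays, the situation is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
An abstraction that preserves the target & if and only if\\
\hline
exists for almost all parameters & $\kappa\ge1$\\
can be chosen stable and proper for almost all parameters & $\kappa\ge2$\\
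can be so chosen with locally integrable noise gain & $\kappa\ge3$\\
can be chosen stable and proper for all parameters & $\kappa=\infty$\\
\hline
\end{tabular}
\end{center}
The first line is a generic rank statement of a familiar kind. The second and fourth follow from an exact codimension formula (Theorem~\ref{thm:codim}), and the third is Theorem~\ref{thm:gain}.

The closest results outside network identification concern generic zeros. Unstructured tall systems are generically zero-free \citep{Anderson}, and generic invertibility of unstructured filter banks is decided by the number of surplus channels \citep{Law}. In a network, a surplus of sensors is not enough (Example~\ref{ex:star}). For structured state-space systems, \citet{WoudeMurota} characterize generic disturbance decoupling with pole placement, which is an analogue of the second line. We know of no earlier result on the codimension of the exceptional set in a network, or on the integrability of the gain. Our dimension count follows the idea of those for sparse matrices by \citet{Giusti}. The main external tools are theorems of \citet{Conca}, \citet{Skoda} and \citet{Hironaka}.

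Section~\ref{sec:setup} introduces the model sets and Section~\ref{sec:red} the redundancy. Stable abstractions are characterized in Section~\ref{sec:stable}, their noise gain is analyzed in Section~\ref{sec:gain}, and Section~\ref{sec:select} turns to node selection. All proofs are given in the Appendix.

\section{Network setup}\label{sec:setup}
\subsection{The model set}
Let $\Gc$ be a directed graph with $L$ nodes, edge set $E$ and no self-loops. The network is
\begin{equation}\label{eq:net}
w=Gw+Rr+v,\qquad A:=I-G,
\end{equation}
with excitations $r$ and disturbances $v$. The module $G_{kh}$ is zero unless $h\to k$ is an edge. Transfer functions are written in the delay variable $\lambda=z^{-1}$. The stable proper ones form the principal ideal domain $\Rs$ of real rational functions without poles in $|\lambda|\le1$. From now on, \emph{stable} means having entries in $\Rs$, so it includes properness.

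The module on edge $e$ is
\begin{equation}\label{eq:par}
G_e=\lambda^{\tau_e}\beta_e(\lambda)/f_e(\lambda),\qquad f_e(0)=1,
\end{equation}
where the polynomials $\beta_e$ and $f_e$ have fixed orders, at least one for $\beta_e$ and at least zero for $f_e$. All their coefficients other than $f_e(0)$ are independent parameters, collected in $\theta\in\R^d$. \emph{The prescribed delays $\tau_e$ are zero except in Section~\ref{sec:delay}.}

We let $\Theta$ be the open set of $\theta$ for which no $f_e$ and no principal minor of $A$ vanishes in $|\lambda|\le1$. Thus all modules and all subnetworks are stable. This holds, for example, if the modules are stable and small.

\subsection{Abstractions that preserve a module}
The target is the edge $i\to j$. The retained nodes form a set $S\supseteq\{i,j\}$ with complement $Z$, and $\So=S\setminus\{j\}$. As in \citet{Weerts}, an abstraction is obtained by premultiplying \eqref{eq:net} by a rational $|S|\times L$ matrix $P$ with
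\[
PA=\begin{bmatrix}I-\check G&0\end{bmatrix},
\]
where the columns are ordered as $(S,Z)$, $\check G$ has zero diagonal and $I-\check G$ is nonsingular. Then $w_S=\check Gw_S+P(Rr+v)$.

Any $\check G$ can be produced by a transformation tailored to all modules. The equality $\check G_{ji}=G_{ji}$ is therefore informative only if it holds for structural reasons.

\begin{defn}[preserving row]\label{def:pres}
A rational row $p$ \emph{preserves} $G_{ji}$ if
\[
(pA)_Z=0,\qquad (pA)_j=1,\qquad (pA)_i=-G_{ji},
\]
and these identities remain true, with the same $p$, when the modules leaving $w_i$ and $w_j$ are changed arbitrarily. An abstraction preserves $G_{ji}$ if row $j$ of $P$ does.
\end{defn}

Write $N(X)$ for the set of out-neighbors of a set $X$, and put
\[
F=\bigl(\{i\}\cup N(\{i,j\})\bigr)\setminus\{j\},\qquad K=\{1,\dots,L\}\setminus(F\cup\{j\}).
\]
Comparing coefficients of the modules that leave $w_i$ and $w_j$ shows that $p$ is preserving if and only if
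\begin{equation}\label{eq:main}
p_j=1,\quad p_F=0,\quad p_KM=m,\qquad\text{where } M=A_{KZ},\quad m=G_{jZ}.
\end{equation}

The definition covers the abstractions certified by \citet{Weerts}. Their algorithm uses nodes $\Lc\subseteq S\setminus\{i,j\}$ to observe nodes $\Vc\subseteq Z$. With $\tilde Z=Z\setminus\Vc$ and $G^{(1)}_{X\Vc}=G_{X\Vc}+G_{X\tilde Z}A_{\tilde Z\tilde Z}^{-1}G_{\tilde Z\Vc}$, its equation for $w_j$ comes from the row
\begin{equation}\label{eq:alg}
p_j=1,\quad p_\Lc=-G^{(1)}_{j\Vc}\bigl(G^{(1)}_{\Lc\Vc}\bigr)^\dagger,\quad
p_{\tilde Z}=(G_{j\tilde Z}+p_\Lc G_{\Lc\tilde Z})A_{\tilde Z\tilde Z}^{-1},
\end{equation}
where $\dagger$ denotes a left inverse and the other entries are zero. Their invariance conditions require every path or loop from $\{i,j\}$ to $\Lc\cup\{j\}$, other than the target edge, to have an intermediate node in $\Vc\cup(\So\setminus\Lc)$. This gives $p_F=0$. For $\Lc=\Vc=\emptyset$ one obtains immersion and the \emph{parallel path and loop condition}.

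Stability of a whole abstraction reduces to stability of one row.

\begin{prop}\label{prop:complete}
Let $\theta\in\Theta$. If a preserving abstraction has stable $\check G$, then row $j$ of $P$ is stable. Conversely, every stable preserving row is row $j$ of an abstraction in which $P$, $\check G$ and $(I-\check G)^{-1}$ are stable.
\end{prop}
\noindent\textbf{Proof:} See Appendix~\ref{app:complete}.

\section{Redundancy of a node selection}\label{sec:red}
\subsection{Definition and description by cuts}
Let $b_{X\to Y}$ be the largest number of vertex-disjoint paths from $X$ to $Y$, where a single node counts as a path. Put $b=b_{F\to\So}$. We have $b\ge1$, because $i\in F\cap\So$.

\begin{defn}[redundancy]
The redundancy $\kappa$ is the least size of a set $D\not\ni j$ of nodes such that
\begin{equation}\label{eq:fail}
b_{F\setminus D\to S\setminus D}>b_{F\setminus D\to\So\setminus D}\quad\text{in the graph }\Gc-D.
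\end{equation}
If there is no such set, then $\kappa=\infty$.
\end{defn}

A \emph{cut} is a set of nodes, not containing $j$, that meets every path from $F$ to $\So$. A cut \emph{leaks} if some path from $F$ to $j$ avoids it.

\begin{prop}\label{prop:cuts}
Minimum cuts have $b$ nodes. Moreover:
\begin{enumerate}
\item[(a)] $\kappa\ge1$ if and only if some minimum cut does not leak.
\item[(b)] If $\kappa\ge1$, then $\kappa=1-b+\min\{|C|:C\text{ is a leaking cut}\}$.
\item[(c)] $\kappa\ge2$ if and only if no minimum cut leaks.
\item[(d)] $\kappa=\infty$ if and only if $S$ satisfies the parallel path and loop condition.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} See Appendix~\ref{app:cuts}.

\subsection{Example networks}
\begin{exmp}[several sensors on one node]\label{ex:star}
Take the edges $i\to j$, $i\to u\to j$ and $u\to l_1,\dots,u\to l_k$, with only $u$ unmeasured. Then $\kappa=k$. For $k=1$ the preserving row is unique, and it contains the possibly unstable entry $-G_{ju}/G_{l_1u}$. For $k=2$, let $G_{l_1u}=1-2\lambda$ and $G_{l_2u}=1-3\lambda$. Neither has a stable inverse, but $3G_{l_1u}-2G_{l_2u}=1$. Omitting external signals, this gives the stable equation
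\[
w_j=G_{ji}w_i+G_{ju}(3w_{l_1}-2w_{l_2}).
\]
The coefficients grow without bound as the two zeros approach each other. If the sensors are instead attached to an unmeasured relay $u'$ fed by $u$, then $\kappa=1$ for every $k$.
\end{exmp}

\begin{exmp}[sensors along a path]\label{ex:chain}
Take $i\to j$ and $i\to u_1\to\dots\to u_k\to j$, where each $u_t$ is unmeasured and feeds its own sensor $l_t$. Here $b=2$, and the only leaking cut is $\{i,l_1,\dots,l_k\}$. Again $\kappa=k$.
\end{exmp}

\section{Stable abstractions}\label{sec:stable}
\subsection{The exceptional set}
Let $\bad$ be the set of $\theta\in\Theta$ that admit no stable preserving row. We say that a set has codimension exactly $c$ if it lies in a semialgebraic set of codimension $c$ and contains a nonempty manifold of codimension $c$.

\begin{thm}\label{thm:codim}
Consider the model set \eqref{eq:par} on $\Theta$, without prescribed delays.
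\begin{enumerate}
\item[(a)] A preserving row, stable or not, exists for almost every $\theta$ if $\kappa\ge1$, and for almost no $\theta$ if $\kappa=0$.
\item[(b)] If $1\le\kappa<\infty$, then $\bad$ has codimension exactly $\kappa-1$.
\item[(c)] If $\kappa=\infty$, then $\bad$ is empty.
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} See Appendix~\ref{app:codim}.

\medskip
Generic invariance thus requires that \emph{some} minimum cut shields $w_j$, and generic invariance with stability requires that \emph{every} minimum cut does. For $\kappa=1$ there is an open set of networks on which every preserving abstraction is unstable. The codimension does not depend on the orders of the modules.

\subsection{Construction}
Let $X(C)$ be the set of nodes reached from $F$ by paths that avoid $C\cup\{j\}$. There is a unique minimum cut $C^*$ for which $X(C^*)$ is largest. It is the minimum cut closest to the sensors, and one maximum-flow computation finds it. By Proposition~\ref{prop:cuts}, $\kappa\ge2$ if and only if $C^*$ does not leak.

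\begin{prop}\label{prop:alg}
Let $\kappa\ge2$, and choose $\Vc=C^*\cap Z$ and $\Lc=\So\setminus C^*$. These sets satisfy the invariance conditions of \citet{Weerts}. Without prescribed delays, $G^{(1)}_{\Lc\Vc}$ has a stable left inverse for almost every $\theta\in\Theta$, and the resulting row \eqref{eq:alg} is stable.
\end{prop}
\noindent\textbf{Proof:} See Appendix~\ref{app:alg}.

\medskip
Rows of the form \eqref{eq:alg} are therefore enough for generic stability. The codimension in Theorem~\ref{thm:codim}, however, cannot be read off from the zeros of $G^{(1)}_{\Lc\Vc}$. In Example~\ref{ex:chain} with $k\ge2$ we have $\Vc=\{u_1\}$, and this matrix has a zero as soon as $G_{l_1u_1}$ and $G_{u_2u_1}$ share one. That is a single condition on $\theta$, whereas $\bad$ has codimension $k-1$.

\subsection{Prescribed delays}\label{sec:delay}
Now allow integer delays $\tau_e\ge0$, which includes strictly proper modules. The point $\lambda=0$ is then handled by the classical minimum-weight path argument for the structure at infinity \citep{Commault,Woude}. Let $\tau(Y)$ be the least total delay of $b$ disjoint paths from $F$ to $Y$, and put $\ell=\tau(\So)-\tau(S)\ge0$.

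\begin{prop}\label{prop:delay}
If $\kappa\ge2$, then for almost every $\theta\in\Theta$ the least $k\ge0$ such that $\lambda^kp$ is stable for some preserving row $p$ equals $\ell$. A stable preserving row exists for almost every $\theta\in\Theta$ if and only if $\kappa\ge2$ and $\ell=0$.
\end{prop}
\noindent\textbf{Proof:} See Appendix~\ref{app:delay}.

\section{Noise gain}\label{sec:gain}
The abstracted equation for $w_j$ has disturbance $pv$. If $v$ is white with unit covariance, its standard deviation is the $H_2$ norm $\|p\|_2$. Define the least achievable gain
\[
\gamma(\theta)=\inf\{\|p\|_2:\ p\text{ is a stable preserving row}\},
\]
with $\gamma=\infty$ on $\bad$. This function is measurable, being the decreasing limit of the semialgebraic functions obtained by bounding the order of $p$.

\begin{thm}\label{thm:gain}
Consider the model set \eqref{eq:par} on $\Theta$, without prescribed delays. Then $\gamma$ is locally integrable on $\Theta$ if and only if $\kappa\ge3$. If $\kappa<\infty$, then $\gamma^s$ fails to be locally integrable for every positive $s\ge\kappa-1$.
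\end{thm}
\noindent\textbf{Proof:} See Appendix~\ref{app:gain}.

\medskip
Suppose that $\theta$ is drawn from a bounded density with compact support in $\Theta$. For $\kappa=2$ a stable abstraction exists with probability one, yet the mean gain of the best one can be infinite. For $\kappa\ge3$ the mean is always finite. This does not follow from the codimension alone, since the gain can grow like a high power of the inverse distance to $\bad$ when several zeros cluster.

\section{Consequences for node selection}\label{sec:select}
Let $n_{\mathrm{imm}}$ be the least size of a set that contains $i,j$ and satisfies the parallel path and loop condition.

\begin{prop}\label{prop:select}
\begin{enumerate}
\item[(a)] If $1\le\kappa<\infty$, then $|S|\ge n_{\mathrm{imm}}+\kappa-1$. Equality occurs for every such $\kappa$.
\item[(b)] For fixed $k$, the condition $\kappa\ge k$ can be tested in polynomial time. Computing $\kappa$ is NP-hard, even for acyclic networks.
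\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} See Appendix~\ref{app:select}.

\medskip
A selection that violates the parallel path and loop condition therefore needs at least $n_{\mathrm{imm}}+1$ sensors for generic stability, and at least $n_{\mathrm{imm}}+2$ for a locally integrable gain. The hardness in (b) is akin to that of connectivity-preserving cuts \citep{Duan}. It does not affect the thresholds in the table of the Introduction, all of which can be tested efficiently.

\section{Conclusions}
We have asked when a module can be preserved in a stable and proper abstraction. The redundancy of the measured set determines the codimension of the parameters for which this is impossible, and it decides whether the optimal noise gain is locally integrable. Prescribed delays impose one additional graph condition for generic existence.

The results concern invariance in the sense of Definition~\ref{def:pres} and independently parameterized modules. Consistent estimation requires excitation conditions in addition. For $3\le\kappa<\infty$ we have not decided whether $\gamma^s$ is locally integrable in the range $1<s<\kappa-1$.

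\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:complete}}\label{app:complete}
The first claim follows from $p=(pA)A^{-1}$. For the second, let $P^0=[\,I\;\;-A_{SZ}A_{ZZ}^{-1}\,]$, so that $P^0A=[\,\Sigma\;\;0\,]$. The determinant and the diagonal entries of the Schur complement $\Sigma$ are quotients of principal minors of $A$, hence units of $\Rs$. Since $(pA)_Z=0$, we have $p=p_SP^0$. Replacing row $j$ of $P^0$ by $p$ thus premultiplies $P^0$ by a stable matrix of determinant $p_j=1$. Dividing each other row $k$ by $\Sigma_{kk}$ gives the required $P$. \qed

\subsection{Proof of Proposition~\ref{prop:cuts}}\label{app:cuts}
All out-neighbors of $j$ lie in $F$. Every path from $F$ to $\So$ can therefore be shortened to avoid $j$, and Menger's theorem shows that minimum cuts have size $b$. The same reasoning applies in each graph $\Gc-D$.

(a) If $b_{F\to S}>b$, no set of $b$ nodes meets all paths from $F$ to $S$, so all minimum cuts leak. If $b_{F\to S}=b$, such a set exists. It does not contain $j$, since removing $j$ would leave a cut of size $b-1$. It is thus a minimum cut that does not leak.

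(b) Let $D$ satisfy \eqref{eq:fail}, and let $C$ be a minimum cut of $\Gc-D$. By the argument for (a), $C\cup D$ is a leaking cut of $\Gc$. If $\kappa\ge1$, then $|C|<b_{F\to S}=b$, so this cut has at most $b-1+|D|$ nodes.

Conversely, let $C$ be a leaking cut and $Q$ a path from $F$ to $j$ that avoids it. Take $b$ disjoint paths from $F$ to $\So$ that avoid $j$, and stop each at its first node in $C$. If $Q$ meets them, divert the one that it meets last along the remainder of $Q$. Otherwise replace one of them by $Q$. We obtain $b$ disjoint paths from $F$. One ends in $j$, the others end in a set $C'\subset C$ of size $b-1$, and all their remaining nodes lie in $X(C)$.

Put $D=C\setminus C'$. In $\Gc-D$, take a largest family of disjoint paths from $F$ to $\So$ that avoid $j$. Each meets $C'$; keep the part starting at its last node in $C'$. These parts avoid $X(C)$, because $C$ is a cut. Joining them to the paths constructed above, and adding the path to $j$, proves \eqref{eq:fail}. Hence $\kappa\le|C|-b+1$.

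Part (c) follows from (a) and (b). For (d), the two constructions show that $\kappa<\infty$ if and only if some cut $C$ leaks. Since $X(C)\subseteq Z$, this happens if and only if the cut $\So$ leaks, that is, if and only if some parallel path or loop is unblocked. \qed

\subsection{Auxiliary results}
We now regard $A$, $M$ and $m$ as functions of a vector $g\in\C^E$ of module values, and write $g(\theta,\lambda)$ for the values given by \eqref{eq:par}. Let $\delta(g)$ be the product of all principal minors of $A$, and $\Omega=\{g:\delta(g)\ne0\}$.

\begin{lem}\label{lem:rank}
The generic ranks of $M$ and $\left[\begin{smallmatrix}M\\ m\end{smallmatrix}\right]$ are $|Z|-|F|+b_{F\to\So}$ and $|Z|-|F|+b_{F\to S}$. The corresponding formulas hold in each $\Gc-D$ with $j\notin D$.
\end{lem}
\begin{proof}
A term of a minor of $M$ selects nonzero entries in distinct rows and columns. Following the selected edges from the nodes of $F$ gives $|F|$ disjoint paths, each ending in $\So$ or at an unused column. So at least $|F|-b$ columns are unused. Conversely, take $b$ disjoint paths, shortened to meet $F$ only at their start and $S$ only at their end. Their edges, together with the diagonal entries at the remaining nodes of $Z\setminus F$, leave exactly $|F|-b$ columns unused. Different terms of a minor are different monomials and cannot cancel. Adding the row $m$ allows a path to end in $j$. Deleting nodes does not affect the argument.
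\end{proof}

Call a set $X$ \emph{rooted in} $Y$ if each of its nodes is reached from $X\cap Y$ by a path inside $X$. For $X\subseteq Z$ define
\[
s(X)=|K\cap(X\cup N(X))|-|X|,\qquad C(X)=(F\cup N(X))\setminus(X\cup\{j\}).
\]
Then $C(X)$ is a cut, and counting its nodes gives
\begin{equation}\label{eq:size}
|C(X)|=|F|+s(X).
\end{equation}
If $X$ is rooted in $F$, then $X(C(X))=X$, and $C(X)$ leaks exactly when $j\in N(X)$. For any cut $C$, the set $X(C)$ is rooted in $F$ and $C(X(C))\subseteq C$. Hence $\min s=b-|F|$, and minimum cuts correspond to rooted minimizers of $s$. Since $s$ is submodular, these minimizers are closed under unions. The largest one is $X^*=X(C^*)$.

The \emph{support} of a subspace is the union of the supports of its vectors.

\begin{lem}\label{lem:count}
Let $K_0$ and $W_0$ be sets of nodes, and let $\emptyset\ne X\subseteq W_0$. Consider the $g\in\Omega$ for which $\ker A_{K_0W_0}$ has support $X$ and dimension at least $k$. This set is empty unless $X$ is rooted in $W_0\setminus K_0$, and its complex codimension is at least
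\[
|K_0\cap(X\cup N(X))|-|X|+k.
\]
\end{lem}
\begin{proof}
Take a kernel vector $x$ with support $X$. Let $U\subseteq X\cap K_0$ be the set of nodes not reached inside $X$ from $X\setminus K_0$. No edge leads from $X\setminus U$ to $U$, so $A_{UU}x_U=0$. Since $g\in\Omega$, this forces $U=\emptyset$.

For rooted $X$, every node of $K_0\cap(X\cup N(X))$ has an in-neighbor in $X$. For fixed $x$ with support $X$, each of these rows thus imposes a nontrivial affine condition on its own variables in $g$. The pairs $(g,x)$ with $x$ in the kernel and of support $X$ therefore form a set of dimension $|E|+|X|-|K_0\cap(X\cup N(X))|$. Its fiber over each $g$ under consideration has dimension at least $k$.
\end{proof}

\begin{lem}\label{lem:eval}
Let $Y\subset\C^E$ be algebraic of codimension at least $c\ge1$. The $\theta\in\Theta$ with $g(\theta,\lambda)\in Y$ for some $|\lambda|\le1$ form a semialgebraic set of codimension at least $c-1$. With prescribed delays, this remains true if $\lambda=0$ is excluded.
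\end{lem}
\begin{proof}
For real $\lambda$, the map $\theta\mapsto g(\theta,\lambda)$ is a submersion into $\R^E$, where $Y\cap\R^E$ has codimension at least $c$. For nonreal $\lambda$ it is a submersion into $\C^E$, because each $\beta_e$ has free coefficients at $1$ and at $\lambda$. The pairs $(\theta,\lambda)$ in question thus have dimension at most $\max(d-c+1,\,d-2c+2)=d-c+1$. Projection does not increase dimension.
\end{proof}

The next lemma passes from solvability at each point to a polynomial identity. It is what allows us to ignore the multiplicities of zeros. Put
\[
\mathcal B=\{g\in\Omega:\ m(g)\text{ is not in the row space of }M(g)\}.
\]

\begin{lem}\label{lem:radical}
If a real polynomial $\eta(g)$ vanishes on $\mathcal B$, then $\delta\eta m=\pi M$ for some real polynomial row $\pi(g)$.
\end{lem}
\begin{proof}
We use the following case of \citet[Theorem 4.1]{Conca}: if $x,y^{(1)},\dots,y^{(n)}$ are disjoint blocks of variables and $\phi_k$ is bilinear in $(x,y^{(k)})$, then the ideal $(\phi_1,\dots,\phi_n)$ is radical.

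Apply this to the entries of $Mx$ after replacing each diagonal entry $1$ of $M$ by a new variable. Radicality is kept when the new variables are inverted, and they can then be removed by rescaling the variables of each row. So the entries of $Mx$ generate a radical ideal of $\C[g,x]$. The polynomial $\delta\eta\,mx$ vanishes wherever $Mx=0$, so it belongs to this ideal by the Nullstellensatz. Take the part of degree one in $x$, and then real parts of the coefficients.
\end{proof}

\begin{lem}\label{lem:lower}
Let $1\le\kappa<\infty$, with or without prescribed delays. There are $\theta^0\in\Theta$, $c>0$ and a submersion $\Phi$ from a neighborhood of $\theta^0$ into $\R^{\kappa-1}$, with $\Phi(\theta^0)=0$, such that every stable preserving row at a parameter $\theta$ in this neighborhood satisfies $\|p\|_2\,|\Phi(\theta)|\ge c$.
\end{lem}
\begin{proof}
Let $D$ be a set of size $\kappa$ satisfying \eqref{eq:fail}. By Lemma~\ref{lem:rank} there is a vector $x$, supported in $Z\setminus D$ and real rational in the module values of $\Gc-D$, with
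\[
mx=1,\qquad (Mx)_k=0\quad(k\in K\setminus D).
\]
Every $k\in D$ lies in $K$ and has an in-neighbor $h(k)$ with $x_{h(k)}\not\equiv0$. Otherwise the same $x$ would show that $D\setminus\{k\}$ satisfies \eqref{eq:fail}.

Choose a small real $g^0$ that vanishes on all edges entering $D$, and at which $x$ is defined and all $x_{h(k)}$ are nonzero. Fix $k_1\in D$. Define $\theta^0$ by $f_e=1$ and $\beta_e=2^{\tau_e}g^0_e$, except that $\beta_e=\varepsilon(\lambda-\frac12)$ on the edge $h(k_1)\to k_1$. For small $g^0$ and small $\varepsilon\ne0$ we have $\theta^0\in\Theta$, and $g(\theta^0,\frac12)=g^0$.

For $k\in D$, let $\Psi_k(\theta,\lambda)$ be the value of $(Mx)_k=-\sum_hg_{kh}x_h$ at $g(\theta,\lambda)$. At $(\theta^0,\frac12)$ all $\Psi_k$ vanish, and $\partial_\lambda\Psi_k\ne0$ exactly when $k=k_1$. Solve $\Psi_{k_1}=0$ for a real function $\lambda(\theta)$, and put
\[
\Phi(\theta)=\bigl(\Psi_k(\theta,\lambda(\theta))\bigr)_{k\in D\setminus\{k_1\}}.
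\]
At $\theta^0$, the derivative of $\Phi$ with respect to the constant numerator coefficients on the edges $h(k)\to k$, $k\ne k_1$, is diagonal and nonsingular. Multiplying $p_KM=m$ by $x$ gives $\sum_{k\in D}p_k\Psi_k=1$. Evaluate this at $\lambda(\theta)$ and use $|p(\lambda)|\le(1-|\lambda|^2)^{-1/2}\|p\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:codim}}\label{app:codim}
Part (a) follows from \eqref{eq:main} and Lemma~\ref{lem:rank}, since for almost every $\theta$ the ranks over $\R(\lambda)$ are the generic ones. In case (c) the immersion row is preserving by Proposition~\ref{prop:cuts}(d), and it is stable on $\Theta$.

For (b), let $g\in\mathcal B$. The two generic ranks in Lemma~\ref{lem:rank} agree, and adding $m(g)$ raises the rank of $M(g)$. Hence $\dim\ker M(g)\ge|F|-b+1$. The support $X$ of this kernel is rooted in $F$ by Lemma~\ref{lem:count}. Also $j\in N(X)$, because $m(g)$ does not vanish on the kernel. So $C(X)$ leaks, and \eqref{eq:size} and Proposition~\ref{prop:cuts}(b) give
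\[
s(X)\ge b+\kappa-1-|F|.
\]
By Lemma~\ref{lem:count}, the Zariski closure $Y$ of the constructible set $\mathcal B$ has codimension at least $\kappa$. It is invariant under conjugation, so it is defined by real polynomials $\eta_1,\dots,\eta_n$.

For $\theta\in\Theta$, consider the ideal
\begin{equation}\label{eq:cond}
\mathfrak c(\theta)=\{c\in\Rs:\ cm=\pi M\text{ for some stable row }\pi\}.
\end{equation}
By Lemma~\ref{lem:radical} it contains all the functions $(\delta\eta_k)(g(\theta,\cdot))$. If $g(\theta,\lambda)\notin Y$ for all $|\lambda|\le1$, these have no common zero in the closed disc. Then $1\in\mathfrak c(\theta)$, so $\theta\notin\bad$. By Lemma~\ref{lem:eval}, $\bad$ lies in a semialgebraic set of codimension at least $\kappa-1$. By Lemma~\ref{lem:lower}, it contains the manifold $\Phi^{-1}(0)$ of codimension $\kappa-1$. \qed

\subsection{Proof of Proposition~\ref{prop:alg}}\label{app:alg}
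A path or loop from $\{i,j\}$ to $\Lc\cup\{j\}$, other than the target edge, contains a node of $F$ after its first node. Since $C^*$ is a cut that does not leak, the path has an intermediate node in $C^*=\Vc\cup(\So\setminus\Lc)$. These are the invariance conditions.

Put $W=Z\setminus X^*$, $U=W\setminus\Vc$ and $K'=U\cup\Lc=K\setminus(X^*\cup C^*)$. Let
\begin{equation}\label{eq:reduced}
M'=A_{K'W},\qquad m'=G_{jW}.
\end{equation}
No edge leads from $X^*$ to $K'\cup\{j\}$. Any solution of $p'M'=m'$, extended by zeros, therefore solves $p_KM=m$.

If a nonempty $X\subseteq W$ is rooted in $\Vc$, then $X^*\cup X$ is rooted in $F$, and
\[
s'(X):=|K'\cap N(X)|-|X|=s(X^*\cup X)-s(X^*).
\]
Here we used $K'\cap X\subseteq N(X)$. Maximality of $X^*$ and Proposition~\ref{prop:cuts}(b) give
\begin{equation}\label{eq:surplus}
s'(X)\ge1,\qquad\text{and}\qquad s'(X)\ge\kappa-1\ \text{ if }j\in N(X).
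\end{equation}
By Lemma~\ref{lem:count}, $M'$ has full column rank on $\Omega$ outside a set of codimension at least two. By Lemma~\ref{lem:eval}, for almost every $\theta$ it has full column rank on the whole closed disc. The same then holds for $-G^{(1)}_{\Lc\Vc}$, which is the Schur complement of $A_{UU}$ in $M'$. Its maximal minors generate $\Rs$, so it has a stable left inverse. \qed

\subsection{Proof of Proposition~\ref{prop:delay}}\label{app:delay}
If $\kappa=0$, there is generically no preserving row. If $\kappa=1$, Lemma~\ref{lem:lower} gives an open set without stable ones.

Let $\kappa\ge2$. The proof of Theorem~\ref{thm:codim} shows that, for almost every $\theta$, the ideal \eqref{eq:cond} has no common zero in $0<|\lambda|\le1$. It thus equals $\lambda^k\Rs$, where $k$ is the exponent to be determined.

Work over the local ring at $\lambda=0$. The row modules of $M$ and $\left[\begin{smallmatrix}M\\ m\end{smallmatrix}\right]$ have the same rank $\rho=|Z|-|F|+b$, and their quotient is cyclic of length $k$. By the Smith form, $k$ is the difference between the least orders of vanishing of the $\rho\times\rho$ minors of the two matrices. As in the proof of Lemma~\ref{lem:rank}, each term of such a minor contains $b$ disjoint paths from $F$ to $\So$, respectively to $S$. Conversely, each such family, once shortened, extends to a term without further delay. Leading coefficients of different terms are different monomials in the $\beta_e(0)$. The two orders are therefore generically $\tau(\So)$ and $\tau(S)$, so $k=\ell$. \qed

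\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
For $\kappa\le1$, $\gamma=\infty$ on a set of positive measure. For $2\le\kappa<\infty$, Lemma~\ref{lem:lower} gives $\gamma\ge c/|\Phi|$, and $|y|^{-s}$ is not integrable near $0\in\R^{\kappa-1}$ when $s\ge\kappa-1$. This proves the negative statements. For $\kappa=\infty$ the immersion row shows that $\gamma$ is locally bounded.

Let $3\le\kappa<\infty$. We prove a second-moment bound for complex parameters and deduce from it a first-moment bound for real ones. From here on, $M$ and $m$ denote the reduced matrices \eqref{eq:reduced}. Put $n=|W|\ge1$, $\alpha=1+\frac1{2n}$ and
\[
\varphi(g)=m(M^*M)^{-1}m^*\,\det(M^*M)^{-\alpha},\qquad
H(g)=\max\bigl\{2,\ \max_e|g_e|,\ |\delta(g)|^{-1}\bigr\}.
\]
Both are defined almost everywhere. Integrals are with respect to Lebesgue measure. The letter $c$ denotes positive constants that depend only on the graph, the node sets and the model orders.

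\medskip\noindent
\textbf{Step 1: an estimate for constant modules.} We claim that, for some $c_0$,
\begin{equation}\label{eq:static}
\int_{\C^E}\varphi(g)H(g)^{-c_0}\,dg<\infty.
\end{equation}
Let $\sigma$ be the least singular value of $M$, with unit right singular vector $\xi$, and put $a=m(M^*M)^{-1/2}$. The substitution $y=(M^*M)^{1/2}x$ gives
\[
\int_{|Mx|\le1}|mx|^2|x|\,dx\ \ge\ \frac{1}{\sigma\det M^*M}\int_{|y|\le1}|ay|^2|\xi^*y|\,dy\ \ge\ c\,\varphi(g).
\]
The last step uses compactness of the unit spheres and $\sigma^{2n}\le\det M^*M$. By summation over dyadic values of $H$, it now suffices to prove, for each number $H\ge2$, that
\begin{equation}\label{eq:double}
\iint_{H(g)\le H,\ |M(g)x|\le1}|mx|^2|x|\,dx\,dg\le H^c.
\end{equation}

Given $x$ and an integer $t\ge0$, let $X_t$ be the set of nodes reached from $\Vc$ by a path in $W$ all of whose nodes $h$ satisfy $|x_h|>2^t$. These sets decrease with $t$ and are rooted in $\Vc$. Let $t_h$ be the number of them that contain $h$. On the domain of \eqref{eq:double},
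\begin{equation}\label{eq:dyadic}
|x_h|\le H^c2^{t_h},\qquad\text{and}\qquad |x_h|>2^{t_h-1}\ \text{ if }t_h\ge1.
\end{equation}
The second bound holds by definition. For the first, consider $Q=\{h\in W\setminus X_t:|x_h|>2^t\}$. This set avoids $\Vc$, so it lies in $K'$. Its in-neighbors in $W\setminus Q$ have coordinates of modulus at most $2^t$. Thus $|A_{QQ}x_Q|\le H^c2^t$. Also $\|A_{QQ}^{-1}\|\le H^c$, because $\det A_{QQ}$ is a factor of $\delta$. Hence $|x_h|\le H^c2^t$ for all $h\notin X_t$, and we may take $t=t_h$.

Fix the chain $(X_t)$, and let $T$ be the number of its nonempty members. We bound three factors.
\begin{itemize}
\item By \eqref{eq:dyadic}, the relevant $x$ occupy a volume of at most $H^c\prod_{t<T}4^{|X_t|}$.
\item Fix such an $x$. For $k\in K'\cap N(X_0)$, choose an in-neighbor $h\in W$ with largest $t_h$. Given the other entries of row $k$, the condition $|(Mx)_k|\le1$ confines $g_{kh}$ to a disc of radius $2^{1-t_h}$. Different rows contain different variables. So the admissible $g$ occupy a volume of at most $H^c\prod_{t<T}4^{-|K'\cap N(X_t)|}$.
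\item The integrand is at most $H^c2^T\prod_{t<T}4^{\chi_t}$, where $\chi_t=1$ if $j\in N(X_t)$ and $\chi_t=0$ otherwise.
\end{itemize}
Since $\kappa\ge3$, \eqref{eq:surplus} gives $s'(X_t)-\chi_t\ge1$ for all $t<T$. The chain therefore contributes at most $H^c2^{-T}$. There are at most $(T+1)^n$ chains with $T$ nonempty members. Summing over $T$ proves \eqref{eq:double}, and hence \eqref{eq:static}.

\medskip\noindent
\textbf{Step 2: polynomial solutions for complex parameters.} We use the division theorem of \citet{Skoda}, in the following case of trivial bundles on $\C$. Let $\hat M$ be an entire matrix of generically full column rank, $\hat m$ an entire row, $\psi$ a smooth subharmonic function, and $\alpha>1$. If
\[
J=\int_\C\hat m(\hat M^*\hat M)^{-1}\hat m^*\det(\hat M^*\hat M)^{-\alpha}e^{-\psi}<\infty,
\]
then there is an entire row $\hat p$ with
\begin{equation}\label{eq:skoda}
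\hat p\hat M=\hat m,\qquad \int_\C|\hat p|^2\det(\hat M^*\hat M)^{-\alpha}e^{-\psi}\le\frac{\alpha}{\alpha-1}J.
\end{equation}

Let $f=\prod_ef_e$. Choose $N_0$ such that $\omega=f^{N_0}\delta(g(\theta,\lambda))$ is a polynomial in $(\theta,\lambda)$ divisible by $f$. Fix an integer $N_1\ge n\alpha+c_0/2$, and set
\[
\hat M=fM,\qquad \hat m=\omega^{N_1}fm,\qquad e^{-\psi}=(1+|\lambda|^2)^{-N_2}.
\]
Let $\theta$ range over a ball $B\subset\C^d$. Constants $c_B$ may depend on $B$, but exponents will not. We have $|\omega|H(g)\le c_B(1+|\lambda|)^c$. The integrand of $J=J(\theta)$ therefore satisfies
\[
|\omega|^{2N_1}|f|^{-2n\alpha}\varphi(g)e^{-\psi}\le c_B(1+|\lambda|)^{c-2N_2}\varphi(g)H(g)^{-c_0}.
\]
Fix $\lambda$ and all parameters except the $\beta_e(0)$, and change variables from these to the $g_e$. The real Jacobian is $|f|^2\le c_B(1+|\lambda|)^c$. By \eqref{eq:static} and Tonelli's theorem, $\int_BJ(\theta)\,d\theta<\infty$ once $N_2$ is large enough.

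Thus \eqref{eq:skoda} applies for almost every $\theta\in B$. The determinant in it grows at most polynomially in $\lambda$, so
\[
\int_\C|\hat p|^2(1+|\lambda|^2)^{-N_3}\le c_BJ(\theta)
\]
for some fixed $N_3$. Monomials are orthogonal for a radial weight. Hence $\hat p$ is a polynomial of degree less than $N_3$, and the squared norm of its coefficient vector is at most $c_BJ(\theta)$. Let $\Gamma(\theta)$ be the least coefficient norm among solutions of $\hat p\hat M=\hat m$ of degree less than $N_3$. We have shown that $\Gamma^2$ is locally integrable on $\C^d$.

\medskip\noindent
\textbf{Step 3: return to real parameters.} In terms of coefficients, the equation reads $y\,\Xi(\theta)=\zeta(\theta)$, where $\Xi$ and $\zeta$ have real polynomial entries. It is generically solvable, so we may keep only a set of columns of $\Xi$ that is a basis of its column space over $\R(\theta)$. Outside the zero set of a nonzero real polynomial, the least-norm formula and the Cauchy--Binet formula then give
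\[
1+\Gamma^2=\frac{\det(\Xi^*\Xi+\zeta^*\zeta)}{\det(\Xi^*\Xi)}=\frac{|q_1(\theta)|^2}{|q_2(\theta)|^2},
\]
where $q_1$ and $q_2$ are vectors of real polynomials.

We finish with the standard comparison of real and complex integrability; see \citet{Saito}. By \citet{Hironaka}, there is a proper birational morphism $\pi$ from a smooth variety to affine $d$-space, defined over $\R$, with the following property. Near each real point, in suitable real coordinates $y_k$, the pullbacks of the ideals $(q_1)$ and $(q_2)$, and the ideal of the Jacobian determinant, are each generated by a monomial. On a complex neighborhood of the point we then have, up to factors bounded above and away from zero,
\[
\frac{|q_1|}{|q_2|}\circ\pi\asymp\prod_k|y_k|^{\mu_k},\qquad |\det D\pi|\asymp\prod_k|y_k|^{\nu_k}.
\]
Local integrability of $|q_1|^2/|q_2|^2$ on $\C^d$ forces $2(\mu_k+\nu_k)>-2$ for every $k$. These inequalities also make $\prod_k|y_k|^{\mu_k+\nu_k}$ integrable in real coordinates. On real points $\pi$ is proper, and bijective outside null sets. Hence $|q_1|/|q_2|$, and with it $\Gamma$, is locally integrable on $\R^d$.

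For real $\theta$ the least-norm solution $\hat p$ is real. If $\theta$ ranges over a compact subset of $\Theta$, then $|\omega|$ is bounded away from zero on the closed disc. The row $\hat p/\omega^{N_1}$ is then a stable solution of $p'M=m$, with norm at most a constant times $\Gamma$. It extends to a preserving row, as noted after \eqref{eq:reduced}. So $\gamma$ is locally integrable. \qed

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}
(a) The cut $\So$ leaks, so $|S|-1\ge b+\kappa-1$. Some minimum cut $C$ does not leak, and it contains $i$. The set $C\cup\{j\}$ satisfies the parallel path and loop condition, so $n_{\mathrm{imm}}\le b+1$. The first network of Example~\ref{ex:star} has $|S|=\kappa+2$ and $n_{\mathrm{imm}}=3$.

(b) For fixed $k$, test \eqref{eq:fail} by maximum flow for all $|D|<k$. For hardness, take an instance of vertex cover with $T\ge1$ edges and optimum $\nu$. Create $T+1$ measured nodes for each vertex, and unmeasured nodes $h_0,\dots,h_T$. Add the edges $i\to j$, $i\to h_0$ and $h_T\to j$. For each endpoint $a$ of the $t$-th edge, add an unmeasured node $y_{t,a}$ with edges $h_{t-1}\to y_{t,a}\to h_t$ and with edges to all measured nodes of $a$.

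This network is acyclic, and $b=|F|=2$, so $\kappa\ge1$. A leaking cut contains $i$ and avoids some path from $h_0$ to $j$. That path selects a vertex cover, and the cut contains all measured nodes of this cover. Conversely, choose a path that selects only vertices of an optimal cover. Then $i$, the measured nodes of that cover and the $T$ nodes $y_{t,a}$ off the path form a leaking cut. Proposition~\ref{prop:cuts}(b) gives $(T+1)\nu\le\kappa\le(T+1)\nu+T$, so $\kappa$ determines $\nu$. \qed

\end{document}
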